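# Multiple cuts and convex minimization in subcubic time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fastest known cutting plane methods in dimension $n$ spend about $n^2$ operations on each of about $n$ cuts. We show that the total can be brought below $n^3$ by making the oracle produce multiple cuts, and by processing each batch through its variance–covariance matrix.

Let $f$ be a 1-Lipschitz convex function on $\mathbb R^n$, given by its values and subgradients. For every fixed $0<\delta\le 1/10$, a randomized method minimizes $f$ over the unit ball to accuracy $\varepsilon$ with $\tilde O(n^{1+2\delta})$ calls to the oracle and $\tilde O(n^{3-\delta+o(1)})$ further arithmetic operations. The notation $\tilde O$ hides powers of $\log(n/\varepsilon)$. The same bounds hold for linear optimization over a convex body that is given by a separation oracle and known inner and outer balls, with the ratio of the radii inside the logarithm.

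Operations are counted in exact real arithmetic, and the method uses fast rectangular matrix multiplication.

**Keywords** Cutting plane method, multiple cuts, arithmetic complexity, Gaussian isoperimetry.

## 1 Introduction

The cost of a cutting plane method has two parts: the calls to the oracle, and the linear algebra that produces the next query point. Vaidya [15] reached the optimal number of calls, $O(n\log(n/\varepsilon))$, with a matrix inversion per call. Lee, Sidford and Wong [13] lowered the total cost of the linear algebra to $\tilde O(n^3)$. Jiang, Lee, Song and Wong [11] lowered it to $O(n^3\log(n/\varepsilon))$, and gave evidence that $n^2$ operations per call cannot be avoided. A recent deterministic method [17] also has quadratic work per iteration. To our knowledge, no earlier method for general nonsmooth convex minimization takes $n^{3-\Omega(1)}$ operations with a polylogarithmic dependence on the accuracy, even when a call costs only $O(n)$.

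Multiple cuts suggest a way around this bound. Following Ye [16], Goffin and Vial [8] studied the addition of $p$ cuts at once in the analytic center method. They showed that the restoration step depends on the new normals through their $p\times p$ variance–covariance matrix, and they expected large savings when $p$ is much smaller than $n$. The saving can indeed be polynomial: with fast matrix multiplication [14], applying a matrix of order $n$ to $n^{0.3}$ normals costs essentially the same as applying it to one. But, as pointed out in [8], the oracle may return $p$ copies of a single cut. An ordinary oracle does not return multiple cuts at all.

In this paper the algorithm generates the multiple cuts itself. It calls an ordinary oracle at $p$ random points, drawn from a Gaussian distribution. A restoration step, computed from the variance–covariance matrix of these cuts, has two possible outcomes. Either it finds a nearby point that satisfies almost all the cuts the distribution can produce, and then the optimality gap decreases. Or it finds an aggregated cut, which is used to update a center and a metric. We prove that $\tilde O(n^{1-\delta})$ batches suffice, each at a cost of $\tilde O(n^{2+o(1)})$ operations.

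The result is Theorem 6.2. For fixed $0<\delta\le1/10$, the method makes $\tilde O(n^{1+2\delta})$ calls and $\tilde O(n^{3-\delta+o(1)})$ real arithmetic operations. For $\delta=1/10$ the exponents are $1.2$ and $2.9$. If a call costs $n^a$ operations with $a<2$, the choice $\delta=\min\{1/10,(2-a)/3\}$ makes the total cost subcubic. The earlier bounds are therefore improved whenever their linear algebra dominates the oracle by a polynomial factor.

There are three restrictions. The method is randomized. It makes more calls than the optimal methods, by a factor $\tilde O(n^{2\delta})$. It needs function values or a known interior point, so it does not cover the search for a point in a set described by a separation oracle alone.

Several ingredients come from earlier work. Gaussian smoothing as a source of parallel queries is used in [6, 3], acceleration through steps confined to a ball in [4], and the reuse of samples after a small shift in [5]. The smoothing results are stated in a fixed metric and depend polynomially on $1/\varepsilon$. Our averaging step is that of accelerated level methods [12]. Cuts are inserted parametrically, as in [9]. They are counted by determinants, in the spirit of [1] and [10].

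Two further arguments are needed here. The first lets the metric change without ever decreasing, which is what the Gaussian distribution requires. The second uses isoperimetry, so that small batches suffice even when a few rare cuts are very deep.

## 2 A cutting plane method with sampled cuts

### 2.1 Cutting planes

We first treat the problem of reaching a given level. Minimization follows by bisection in Section 6.

**Assumption 2.1** *The function $\varphi:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz, $\varphi(0)\le1$, and $\varphi(y^*)\le-\varepsilon$ for some $y^*$ with $\|y^*\|\le1$.*

The goal is a point with $\varphi\le\varepsilon$. We take $n\ge2$ and $\varepsilon\le e^{-12}$, and we fix an integer $k$ with $1\le k\le n^{1/4}$. The other parameters are

$$L=\log\frac n\varepsilon,\quad \gamma=\frac1{12L\sqrt k},\quad \eta=\frac{\gamma}{60},\quad \theta=\frac{\gamma}{100\sqrt n},\quad \sigma=\theta\sqrt{kL},\quad w=60L. \tag{1}$$

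Since $L\ge12$ and $\sqrt k\le e^{L/8}$, we have $\eta\ge e^{-L}$.

**Assumption 2.2** *The oracle is a fixed measurable map. At a point $X$ it returns an affine function $c_X\le\varphi$, such that $c_X(X)\ge(1-\theta/2)\varphi(X)$ whenever $\varphi(X)\ge\varepsilon/2$.*

An exact value and subgradient satisfy this assumption. If $c_X$ is not constant, we define the slack and the unit normal

$$s_X=-c_X/\|\nabla c_X\|,\qquad a_X=\nabla s_X .$$

An affine minorant of $\varphi$ has slope at most 1. Hence

$$s_X(y^*)\ge\varepsilon. \tag{2}$$

For $H\succ0$ we write $\|u\|_H=\sqrt{u^THu}$. We say that $X$ *cuts* the pair $(y,H)$ if $c_X$ is not constant and

$$s_X(y)<\tfrac13\|a_X\|_{H^{-1}}.$$

A constant $c_X$ is negative by Assumption 2.1. Therefore

$$X\text{ does not cut }(y,H)\quad\Longrightarrow\quad c_X(y+u)\le0\ \text{ whenever }\|u\|_H\le\tfrac13. \tag{3}$$

### 2.2 The method

The method keeps an averaged point $x$, a center $z$, a metric $G\succ0$ and a gap $\Delta$. The sample size $N$ is fixed in Section 5.3.

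**Initialization** $x=z=0$, $G=I$, $\Delta=2$.

**Basic Step**

1. Draw $p=kN$ independent points from the distribution
$$\mathcal P=\mathcal N\big((1-\theta)x+\theta z,\ \sigma^2G^{-1}\big),$$
and call the oracle at each of them.
2. Apply the restoration procedure of Section 4.1. It returns a pair $(y,H)$ or an aggregated cut $S$.
3. *Serious step.* If it returns $(y,H)$, set
$$x:=(1-\theta)x+\theta y,\qquad G:=H,\qquad \Delta:=(1-\theta/2)\Delta .$$
If $\Delta\le\varepsilon$, stop and output $x$.
4. *Null step.* If it returns $S$, update $z$ and $G$ as in Section 4.3.

The number of serious steps is at most

$$N_s=\left\lceil\frac2\theta\log\frac2\varepsilon\right\rceil=O(L^2\sqrt{nk}). \tag{4}$$

## 3 Some properties of Gaussian measures

Let $\Gamma$ be the standard Gaussian measure, in any dimension. Let $\xi$ be a random vector with this law, and let $\Phi$ be the normal distribution function. We use two classical inequalities.

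**Theorem 3.1**

1. *(Ehrhard [7]) If $A$ and $A'$ are convex sets with measures in $(0,1)$, and $0\le\lambda\le1$, then*
$$\Phi^{-1}\big(\Gamma(\lambda A+(1-\lambda)A')\big)\ge\lambda\Phi^{-1}(\Gamma(A))+(1-\lambda)\Phi^{-1}(\Gamma(A')).$$
2. *(Gaussian isoperimetry, see [2]) If $A$ is a Borel set with $\Gamma(A)\ge\Phi(h)$, the set of points within distance $\beta$ of $A$ has measure at least $\Phi(h+\beta)$.*

The first consequence is that the metric $G$ may always be increased.

**Lemma 3.2** *Let $C$ be closed and convex. Let $X$ and $X'$ be Gaussian vectors with the same mean and with covariances $\Sigma\succeq\Sigma'\succ0$. If $\Pr(X\in C)>1/2$, then $\Pr(X'\in C)\ge\Pr(X\in C)$.*

**Proof** We may assume $C\ne\mathbb R^n$. Write $X=X'+U$, where $U$ is an independent centered Gaussian vector. The function $\psi(u)=\Phi^{-1}(\Pr(X'+u\in C))$ is finite, and it is concave by Ehrhard's inequality. Let $g$ be a supergradient at 0. Then

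$$\Pr(X\in C)\le\mathbb E\,\Phi(\psi(0)+g^TU)=\Phi\left(\frac{\psi(0)}{\sqrt{1+g^T(\Sigma-\Sigma')g}}\right).$$

The left side exceeds $1/2$, so $\psi(0)>0$. The right side is then at most $\Phi(\psi(0))$. ■

We shall be able to enlarge a convex set only in the directions orthogonal to some subspace $E$. The next lemma shows that a slight contraction of the noise along $E$ makes up for this. Let $\Pi_E$ be the orthogonal projector on $E$, and put $J=I-\gamma\Pi_E$.

**Lemma 3.3** *Let $C$ be closed and convex, with $\Gamma(C)\ge\Phi(h)$ and $h>0$. Let $E$ be a proper subspace, and let $\mathcal B$ be the closed unit ball of $E^\perp$. For $\beta>0$,*

$$\Pr(J\xi\in C+\beta\mathcal B)\ge\Phi((1+\gamma)h)-\Phi(-\beta/\gamma).$$

**Proof** By intersecting $C$ with large balls and passing to the limit, we may assume that $C$ is compact. For $u\in E$, let $\Phi(\psi(u))$ be the measure of the section $\{v\in E^\perp:u+v\in C\}$. By Ehrhard's inequality, $\psi:E\to[-\infty,\infty)$ is concave. Put $U=\Pi_E\xi$ and $\Psi=\psi((1-\gamma)U)$. Isoperimetry in $E^\perp$ gives

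$$\Pr(J\xi\in C+\beta\mathcal B)\ge\mathbb E\,\Phi(\Psi+\beta).$$

If $\Psi/(1-\gamma)>\Psi+\beta$, then $\Psi+\beta>\beta/\gamma$. In all cases, therefore,

$$\Phi(\Psi+\beta)\ge\Phi\big(\Psi/(1-\gamma)\big)-\Phi(-\beta/\gamma).$$

The set $D=\{(u,t)\in E\times\mathbb R:t\le\psi(u)\}$ is convex, and $\Gamma(D)=\Gamma(C)$. It contains the open ball of radius $h$ about the origin, since otherwise it would lie in a half-space of measure less than $\Phi(h)$. Thus

$$\frac1{1-\gamma}D=D+\frac{\gamma}{1-\gamma}D$$

contains all points within distance $\gamma h$ of $D$. By isoperimetry,

$$\mathbb E\,\Phi\big(\Psi/(1-\gamma)\big)=\Gamma\big(D/(1-\gamma)\big)\ge\Phi((1+\gamma)h).$$

■

The last lemma says that a rare event stays rare under this contraction and a small shift.

**Lemma 3.4** *Let $\dim E\le k$ and $\|\mu\|^2\le1/(3L)$. If $\Gamma(A)\le\eta$, then $\Pr(\mu+J\xi\in A)\le6\eta$.*

**Proof** Let $\varrho$ be the density of $\mu+J\xi$ with respect to $\Gamma$. In an orthonormal eigenbasis of $J$, the integral $\int\varrho^L\,d\Gamma$ is a product over the coordinates. A coordinate with mean $\mu_i$ and standard deviation $s\le1$ contributes

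$$s^{1-L}\,q^{-1/2}\exp\left(\frac{L(L-1)\mu_i^2}{2q}\right),\qquad q=1+(L-1)(1-s^2)\ge1.$$

The product of the exponentials is at most $e^{L/6}$. The factor $s^{1-L}q^{-1/2}$ equals 1 when $s=1$. When $s=1-\gamma$, its logarithm is at most

$$(L-1)(\gamma+\gamma^2)-(L-1)(\gamma-\gamma^2/2)+L^2\gamma^2\le3L^2\gamma^2=\frac1{48k}.$$

Here we used $-\log(1-\gamma)\le\gamma+\gamma^2$ and $\log(1+t)\ge t-t^2/2$ for $t\ge0$. Hence $(\int\varrho^Ld\Gamma)^{1/L}\le2$. By Hölder's inequality and $\eta\ge e^{-L}$, the probability is at most $2\eta^{1-1/L}\le2e\eta$. ■

## 4 Multiple cuts

### 4.1 The restoration procedure

The procedure moves away from $z$ in the metric $G$ in order to satisfy the new cuts. It plays the role of the restoration problem of [8], with one-sided quadratic penalties in place of logarithms. It keeps a set $\mathcal A$ of active cuts, each with an affine function $v_j$, and the function

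$$Q(u)=\|u-z\|_G^2+\sum_{j\in\mathcal A}(1-v_j(u))^2 .$$

Let $y$ be the minimizer of $Q$, and put

$$b_j=\nabla v_j,\qquad r_j=1-v_j(y),\qquad H=G+\sum_{j\in\mathcal A}b_jb_j^T .$$

All the $r_j$ are kept positive. The optimality condition is

$$G(y-z)=\sum_{j\in\mathcal A}r_jb_j. \tag{5}$$

Initially $\mathcal A$ is empty, so that $y=z$ and $H=G$.

The $p$ sample points are divided into $k$ blocks of $N$ points. Stage $i=1,\dots,k$ examines block $i$. If no point of the block cuts the current pair $(y,H)$, the procedure returns that pair. Otherwise it takes the first point $X$ that does, puts $a=a_X$, and inserts the cut as follows.

**Insertion**

1. Let $\lambda$ increase from 0, and follow the minimizer $u(\lambda)$ of $\frac12Q(u)-\lambda a^Tu$. Whenever some $1-v_j(u(\lambda))$ reaches zero, remove $j$ from $\mathcal A$. This changes neither the value nor the gradient of $Q$ at $u(\lambda)$.
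2. Put $d(\lambda)=a^T(u(\lambda)-y)$, and stop when $\lambda d(\lambda)=1/9$.
3. Put $\kappa=3d(\lambda)$, and add to $\mathcal A$ the function
$$v(u)=\tfrac13+a^T(u-y)/\kappa .$$

In these steps $y$ is the minimizer before the insertion. At the final $u(\lambda)$ we have $1-v=1/3$ and $(1-v)\nabla v=\lambda a$. So $u(\lambda)$ minimizes the new $Q$.

**Lemma 4.1** *Let $H_0$ be the matrix $H$ before an insertion, and let $H_1$ be the matrix just before its step 3. Then*

1. $\|a\|_{H_0^{-1}}\le\kappa\le\|a\|_{H_1^{-1}}$;
2. $v(y^*)\ge\varepsilon/\kappa$;
3. *$\min Q$ increases by at least $1/9$ and at most $1/3$;*
4. *$\det H$ is at most doubled.*

**Proof** The function $d$ is piecewise linear, with $d(0)=0$. Its slope $a^TH^{-1}a$ is positive and can only increase as cuts are removed. So the stopping value exists, and

$$\lambda\|a\|^2_{H_0^{-1}}\le d(\lambda)\le\lambda\|a\|^2_{H_1^{-1}}.$$

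Multiplying by $9d(\lambda)$ gives the first claim. Since $X$ cuts $(y,H_0)$, we get $s_X(y)<\kappa/3$. Thus $\kappa v\ge s_X$ everywhere, and (2) gives the second claim.

Along the path, $Q(u(\lambda))$ increases by $2\int_0^\lambda t\,d'(t)\,dt$, which lies in $[0,2/9]$. The new term adds $1/9$. Finally, the new matrix is at most $H_0+aa^T/\kappa^2$, whose determinant is at most $2\det H_0$ by the first claim. ■

In particular, a returned pair $(y,H)$ satisfies

$$\|y-z\|_G^2\le k/3,\qquad H\succeq G,\qquad \operatorname{rank}(H-G)\le k,\qquad \det H\le2^k\det G. \tag{6}$$

### 4.2 The aggregated cut

Suppose that all $k$ stages make an insertion. Call an active cut *wide* if $\kappa_j\ge\varepsilon$, and *narrow* otherwise. The procedure returns the affine function

$$S=\frac1k\sum_{j\text{ wide}}r_jv_j+\frac1k\sum_{j\text{ narrow}}r_j(v_j-1).$$

We also put $\rho=\frac1k\sum_{j\text{ wide}}r_j$.

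**Lemma 4.2** *The aggregated cut satisfies*

$$S(y^*)\ge\frac1k\sum_{j\text{ wide}}r_jv_j(y^*)\ge0,\qquad S(z)\le\min\left\{\rho-\frac19,\ \frac14\right\},\qquad \|\nabla S\|^2_{G^{-1}}\le\frac1{3k}.$$

**Proof** By Lemma 4.1, $v_j(y^*)\ge0$ for all cuts and $v_j(y^*)\ge1$ for the narrow ones. This proves the first claim. By (5), $\nabla S=G(y-z)/k$. The last claim follows from $\|y-z\|_G^2\le Q(y)\le k/3$. Moreover,

$$kS(z)=kS(y)-\|y-z\|_G^2=\sum_{j\text{ wide}}r_j-\sum_{j\in\mathcal A}r_j^2-\|y-z\|_G^2=k\rho-Q(y).$$

It remains to use $Q(y)\ge k/9$ and $r_j-r_j^2\le1/4$. ■

### 4.3 Updating the center

The center $z$ minimizes a second quadratic function, which is kept from one iteration to the next:

$$F(u)=\frac{\|u\|^2}{2k}+\sum_{i\text{ free}}\frac{\omega_i}2h_i(u)^2+\sum_{i\text{ frozen}}\omega_i\left(h_i(u)-\frac12\right)-\sum_t\alpha_tS_t(u). \tag{7}$$

The $S_t$ are the aggregated cuts of the earlier null steps, and $\alpha_t\ge0$. A *term* $i$ consists of an affine function $h_i$ and a weight $\omega_i\in\{1,w\}$. Initially all three sums are empty. We write $K=\nabla^2F$.

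Free terms satisfy $h_i(z)<1$. When a free term reaches $h_i=1$ at the moving minimizer, it is *frozen* for the rest of the run. Freezing changes neither the value nor the gradient of $F$ at that point.

To add new terms at a center $z$, we first insert them as free terms with the functions

$$h_i(u)-(1-t)h_i(z),\qquad t=0 .$$

This does not move the minimizer. We then increase $t$ to 1 and follow the minimizer. Any term, old or new, whose function reaches 1 is frozen. The path is linear between two freezings.

**Lemma 4.3** *Adding terms does not decrease $\min F$.*

**Proof** Between two freezings the objective is jointly convex in $(u,t)$, so its minimum over $u$ is convex in $t$. The derivative of this minimum is the partial derivative in $t$ at the minimizer. It is zero at $t=0$, and a freezing does not change it. Hence it is never negative. ■

We can now state the null step. Put

$$\tau=\|\nabla S\|_{K^{-1}},\qquad \alpha=\frac1{18\max\{\tau,2\}} .$$

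Follow the minimizer of $F-\alpha'S$ as $\alpha'$ increases from 0 to $\alpha$. There are three cases.

1. *Interrupted step.* Some free term reaches 1. Stop at the first such $\alpha'$, replace $F$ by $F-\alpha'S$, and freeze the terms that have reached 1.
2. *Long step.* No term reaches 1, and $\tau>2$. Replace $F$ by $F-\alpha S$. Then add the term $h=\alpha S$ with weight 1.
3. *Regular step.* No term reaches 1, and $\tau\le2$, so that $\alpha=1/36$. Replace $F$ by $F-\alpha S$. Select each wide cut $j$ independently, with probability
$$\pi_j=\frac{r_j}{36\sqrt{wk}} .$$
For the selected cuts, add the terms $h=v_j/\sqrt{wk}$ with weight $w$, and add the matrices $b_jb_j^T$ to $G$.

Note that $\pi_j\le1$, because $r_j^2\le k/3$.

A selected cut adds $b_jb_j^T/k$ to $K$. Thus $K$ follows $G/k$, except that $K$ loses curvature when a term is frozen, while $G$ never decreases and also grows in serious steps. Long steps restore curvature to $K$ in the directions where it has fallen behind.

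## 5 Convergence analysis

Assumptions 2.1 and 2.2 are in force throughout this section.

### 5.1 Serious steps

We show that the method preserves the property

$$\Pr(\varphi(X)\le\Delta)\ge\tfrac34\qquad\text{for }X\sim\mathcal N(x,\sigma^2G^{-1}). \tag{8}$$

It holds initially, because $\varphi(\sigma\xi)\le1+\sigma\|\xi\|$ and $\sigma^2n\le1/4$. A null step leaves $x$ and $\Delta$ unchanged and does not decrease $G$. It therefore preserves (8), by Lemma 3.2.

Call a pair $(y,H)$ *reliable* if a point drawn from $\mathcal P$ cuts it with probability at most $\eta$.

**Theorem 5.1** *A serious step with a reliable pair preserves (8).*

**Proof** Let $x^+$ and $\Delta^+$ be the new values, and let $RR^T=G^{-1}$. By (6), the matrix $\hat H=R^THR$ satisfies $\hat H\succeq I$ and $\operatorname{rank}(\hat H-I)\le k$. Let $E$ be spanned by its eigenvectors with eigenvalue greater than 4. Then $\dim E\le k<n$. With $J=I-\gamma\Pi_E$, define

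$$X^+=x^++\sigma RJ\xi,\qquad C=\{\zeta:\varphi(x+\sigma R\zeta)\le\Delta\},\qquad \beta=\frac{\theta}{6\sigma}.$$

Consider the two events

$$\mathcal E_1:\ J\xi\in(1-\theta)C+\beta\mathcal B,\qquad\qquad \mathcal E_2:\ X^+\text{ does not cut }(y,H).$$

*The two events together imply $\varphi(X^+)\le\Delta^+$.* On $\mathcal E_1$ we can write

$$X^+=(1-\theta)X_0+\theta(y+u),$$

where $\varphi(X_0)\le\Delta$ and $u\in\frac16R\mathcal B$. The definition of $E$ gives $\|u\|_H\le1/3$. On $\mathcal E_2$, (3) gives $c_{X^+}(y+u)\le0$. Since $c_{X^+}$ is affine and lies below $\varphi$,

$$c_{X^+}(X^+)\le(1-\theta)\Delta .$$

By Assumption 2.2, either $\varphi(X^+)<\varepsilon/2$ or $\varphi(X^+)\le\frac{1-\theta}{1-\theta/2}\Delta$. Both bounds are at most $\Delta^+$, because $\Delta>\varepsilon$.

*The probability of $\mathcal E_1$.* The relative entropy of $(1-\theta)\xi$ with respect to $\xi$ is

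$$\frac n2\left((1-\theta)^2-1-2\log(1-\theta)\right)\le2n\theta^2.$$

By Pinsker's inequality and (8),

$$\Gamma((1-\theta)C)\ge\Gamma(C)-\theta\sqrt n\ge\frac34-\frac\gamma{100}.$$

Write the right side as $\Phi(h)$. Since $\gamma\le1/144$, we have $0.67\le h\le(1+\gamma)h\le0.68$. The normal density exceeds $0.3$ on this interval, so $\Phi((1+\gamma)h)\ge\Phi(h)+\gamma/5$. Also $\beta/\gamma=2\sqrt L$, so $\Phi(-\beta/\gamma)\le e^{-2L}\le\gamma/60$. Lemma 3.3 now gives

$$\Pr(\mathcal E_1)\ge\frac34+\frac\gamma{10}.$$

*The probability of $\mathcal E_2$.* We have

$$X^+=(1-\theta)x+\theta z+\sigma R(\mu+J\xi),\qquad \mu=\frac\theta\sigma R^{-1}(y-z).$$

By (1) and (6), $\|\mu\|^2\le1/(3L)$. Replacing $\mu+J\xi$ by $\xi$ in this formula gives a point with law $\mathcal P$. The pair is reliable, so by Lemma 3.4 the event $\mathcal E_2$ fails with probability at most $6\eta=\gamma/10$.

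It follows that $\Pr(\varphi(X^+)\le\Delta^+)\ge3/4$. Finally, $J^2\succeq\hat H^{-1}$, so the covariance of $X^+$ is at least $\sigma^2H^{-1}$. Lemma 3.2 gives (8) for $x^+$, $H$ and $\Delta^+$. ■

### 5.2 Null steps

Fix any finite number of iterations. Let $\nu_1$, $\nu_2$ and $\nu_3$ count the regular, long and interrupted steps among them. Let $Z_w$ and $Z_1$ count the frozen terms of weight $w$ and of weight 1.

**Lemma 5.2** *The number of selected cuts never exceeds a bound $M=O(nL)$.*

**Proof** List the selected cuts in the order of their insertion. Let $G_j=I+\sum_{i<j}b_ib_i^T$, where the sum runs over this list.

Consider the matrix $H_1$ of Lemma 4.1 at the insertion of cut $j$. It includes the current $G$. It also includes the earlier cuts selected in the same iteration, since these were never removed from $\mathcal A$. Hence $H_1\succeq G_j$, and Lemma 4.1 gives $b_j^TG_j^{-1}b_j\ge1$.

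So each selected cut at least doubles $\det G_j$. Selected cuts are wide, so $\|b_j\|\le1/\varepsilon$. For $m$ selected cuts, comparing the determinant with the trace gives

$$2^m\le\left(1+\frac m{n\varepsilon^2}\right)^n .$$

Thus $m=O(n\log(1/\varepsilon))$. ■

**Lemma 5.3** *The number of long steps satisfies*

$$\nu_2\le Z_1+400\,(3LZ_w+kN_s).$$

**Proof** Call a term *lasting* if it is still free at the end of the iterations considered. At each moment, define two matrices from the terms added so far:

- $\underline K$ is $I/k$ plus the Hessians of the lasting terms;
- $\overline K$ is $G/k$ plus the Hessians of the lasting terms of weight 1.

Then $\underline K\preceq K$ and $\underline K\preceq\overline K$. The potential

$$\Lambda=\log\det\overline K-\log\det\underline K$$

is therefore nonnegative. It is zero at the start, and it can change in four ways.

(a) A lasting term of weight $w$ adds the same matrix of rank one to $\underline K$ and $\overline K$. Since $\underline K\preceq\overline K$, this does not increase $\Lambda$.

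(b) Any other term of weight $w$ adds $b_jb_j^T/k$ to $\overline K$ only. Since $\overline K\succeq I/k$, it increases $\Lambda$ by at most $\log(1+\varepsilon^{-2})\le3L$. There are $Z_w$ such terms.

(c) A serious step adds $(H-G)/k$ to $\overline K$. Since $\overline K\succeq G/k$, it increases $\Lambda$ by at most $\log(\det H/\det G)\le k$, by (6).

(d) A lasting term of weight 1 adds $\alpha^2\nabla S\nabla S^T$ to both matrices, where $\tau>2$ and $\alpha\tau=1/18$. It multiplies $\det\underline K$ by at least $1+\alpha^2\tau^2=1+1/324$. By Lemma 4.2, it multiplies $\det\overline K$ by at most
$$1+\alpha^2k\|\nabla S\|_{G^{-1}}^2\le1+\alpha^2/3\le1+1/3888.$$
So it decreases $\Lambda$ by at least $1/400$.

Case (d) occurs $\nu_2-Z_1$ times, and the claim follows from $\Lambda\ge0$. ■

**Theorem 5.4** *There is an absolute constant $C_0$ such that, for any fixed number of iterations,*

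$$\mathbb E\,[\nu_1+\nu_2+\nu_3+Z_w+Z_1]\le N_0:=\left\lceil C_0\frac{nL^2}{\sqrt k}\right\rceil.$$

**Proof** We compare a lower and an upper bound on the final value of $\min F$. All expectations below are finite. Indeed, an insertion at most doubles $\|H\|$, the restoration point stays within $\sqrt k$ of $z$, and $K\succeq I/k$. So over a fixed number of iterations the coefficients of $F$, $S$ and $v_j$ are bounded by a constant.

*Lower bound.* Subtracting $\alpha'S$ changes $\min F$ by $-\alpha'S(z)-\alpha'^2\tau^2/2$. By Lemma 4.2, in a regular step this change is at least

$$\frac1{36}\left(\frac19-\rho\right)-\frac2{36^2}=\frac1{648}-\frac\rho{36}.$$

In the other null steps it is at least $-1/144-1/648\ge-1/100$. Initially $\min F=0$. By Lemma 4.3,

$$\min F\ge\frac{\nu_1}{648}-\sum_{\text{regular steps}}\frac{\rho}{36}-\frac{\nu_2+\nu_3}{100}. \tag{9}$$

Given everything before the selection, a regular step selects $\sum_j\pi_j=\frac\rho{36}\sqrt{k/w}$ cuts on average. Lemma 5.2 therefore gives

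$$\mathbb E\sum_{\text{regular steps}}\frac\rho{36}\le M\sqrt{w/k}. \tag{10}$$

*Upper bound.* Let $\chi(t)=t^2/2$ for $t\le1$, and $\chi(t)=t-1/2$ for $t\ge1$. Replace each free term of (7) by $\omega_i\chi(h_i)$. The resulting function is convex and agrees with $F$ near $z$. So it has the same minimum, which is at most its value at $y^*$.

Every term satisfies $h_i(y^*)\ge0$, and $\chi(t)\le t$ for $t\ge0$. With $Z=wZ_w+Z_1$ we obtain

$$\min F\le\frac12-\frac Z2+\sum_i\omega_ih_i(y^*)-\sum_t\alpha_tS_t(y^*).$$

We group the last two sums by null step. An interrupted step contributes $-\alpha'S(y^*)\le0$. A long step contributes 0. Given everything before the selection, the mean contribution of a regular step is

$$\sum_{j\text{ wide}}\pi_j\sqrt{w/k}\;v_j(y^*)-\frac{S(y^*)}{36}=\frac1{36}\left(\frac1k\sum_{j\text{ wide}}r_jv_j(y^*)-S(y^*)\right).$$

This is at most 0, by Lemma 4.2. Hence

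$$\mathbb E\min F\le\frac12-\frac12\,\mathbb EZ. \tag{11}$$

*Comparison.* Every interrupted step freezes a term, so $\nu_3\le Z_w+Z_1$. Together with Lemma 5.3 and $w=60L$, this gives

$$\nu_2+\nu_3\le25Z+400kN_s. \tag{12}$$

Combining (9)–(12) yields

$$\mathbb E\left[\frac{\nu_1}{648}+\frac Z4\right]\le\frac12+4kN_s+M\sqrt{w/k}.$$

The last term is $O(nL^{3/2}/\sqrt k)$. By (4) and $k^2\le\sqrt n$, we have $kN_s=O(nL^2/\sqrt k)$. A second use of (12) completes the proof. ■

### 5.3 Convergence of the method

We abandon the run as soon as the number of null steps plus the number of frozen terms exceeds $10N_0$. There are then at most

$$T=N_s+10N_0+1=O(nL^2/\sqrt k)$$

iterations. We choose the block size

$$N=\left\lceil\eta^{-1}\log(10kT)\right\rceil=O(L^2\sqrt k).$$

**Theorem 5.5** *Under Assumptions 2.1 and 2.2, the method outputs a point with $\varphi(x)\le\varepsilon$ with probability at least $4/5$. It uses $O(nL^2/\sqrt k)$ batches of $p=O(k^{3/2}L^2)$ cuts.*

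**Proof** Apply Theorem 5.4 to the first $T$ iterations of a run that is never abandoned. By Markov's inequality, the actual run is abandoned with probability at most $1/10$.

The pair tested at a stage of the restoration procedure is determined before the block of that stage is examined. If the pair is not reliable, it passes the test with probability at most $(1-\eta)^N\le1/(10kT)$. There are at most $kT$ stages. So, with probability at least $9/10$, every serious step uses a reliable pair.

Outside these two exceptional events, the method stops with $\Delta\le\varepsilon$, and (8) holds by Theorem 5.1. The points $X$ and $2x-X$ have the same law in (8). With positive probability both satisfy $\varphi\le\Delta$. By convexity, $\varphi(x)\le\Delta$. ■

## 6 Computing the steps

We count operations on real numbers: the four arithmetic operations, comparisons, square roots, and draws of a normal or a uniform variable. Let $\mathcal M(n,q)\ge n^2$ bound the cost of multiplying an $n\times n$ matrix by an $n\times q$ matrix, and also that of multiplying an $n\times q$ matrix by a $q\times n$ matrix. Le Gall [14] proved that

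$$\mathcal M(n,q)=n^{2+o(1)}\qquad\text{for }q\le n^{0.302}. \tag{13}$$

His result is stated for the second product. The exponent of matrix multiplication is invariant under permutations of the three dimensions, so it also applies to the first.

**Lemma 6.1** *Apart from the oracle, a run takes $\tilde O\big(nk^{-1/2}\mathcal M(n,\lceil k^{3/2}\rceil)\big)$ operations, whether or not Assumption 2.1 holds.*

**Proof** We store $x$, $z$, the free terms, the matrix $K^{-1}$, and a factor $R$ with $RR^T=G^{-1}$.

*Sampling.* The $p$ points are obtained by multiplying $R$ by an $n\times p$ Gaussian matrix.

*Restoration.* Let $B$ be the matrix of the new normals. We compute their slacks at $z$, the product $R^TB$, and the variance–covariance matrix

$$V=B^TG^{-1}B=(R^TB)^T(R^TB).$$

The last product costs $O(np^2)=\tilde O(nk^3)=\tilde O(n^2)$.

Every point visited in Section 4.1 has the form $z+G^{-1}B\beta$, where $\beta$ has at most $k$ nonzero entries. Its slacks are those at $z$ plus $V\beta$. By the Sherman–Morrison–Woodbury formula, the numbers $a_i^TH^{-1}a_j$ are obtained from $V$ and the inverse of a matrix of order at most $k$. There are at most $2k$ insertions and removals. So the procedure costs $O(pk^2+k^4)$, and $y$ or $\nabla S$ is then recovered in $O(n^2)$ operations.

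*Update of $R$.* The matrix $G$ is replaced by $G+UU^T$, where $U$ has at most $k$ columns. Put $\hat U=R^TU$, and let the columns of $Y$ be an orthonormal basis of its range. Let $W$ be a Cholesky factor of $(I+Y^T\hat U\hat U^TY)^{-1}$. Then

$$R+(RY)(W-I)Y^T$$

is a factor of the new $G^{-1}$. It costs $O(\mathcal M(n,k)+nk^2)$.

*Update of the center.* A null step adds at most $k$ terms. The corresponding update of $K^{-1}$ costs $O(\mathcal M(n,k)+nk^2)$. A freezing is an update of rank one and costs $O(n^2)$.

The proof of Lemma 5.2 does not use $y^*$, so there are always at most $M+T=\tilde O(n)$ terms. One linear piece of a path in Section 4.3 requires a product with $K^{-1}$ and a ratio test over the free terms. It therefore costs $\tilde O(n^2)$. There are at most two pieces per null step, plus one per freezing. By the rule for abandoning a run, their total number is $O(T)$.

The whole cost is $\tilde O(T\mathcal M(n,p))$. Splitting the $p$ columns into $O(L^2)$ groups gives the stated bound. ■

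We can now prove the main result.

**Theorem 6.2** *Fix $0<\delta\le1/10$, and consider the following two problems.*

1. *Minimize over the unit ball a 1-Lipschitz convex function $f:\mathbb R^n\to\mathbb R$, given by an oracle for values and subgradients.*
2. *Minimize $g^Ty$, where $\|g\|=1$, over a closed convex set $\mathcal C$ given by a separation oracle. The set lies in the unit ball and contains the ball of known radius $r>0$ about the origin.*

*Each oracle is assumed to be a fixed measurable map. For either problem, a randomized algorithm returns a feasible point whose value is within $\varepsilon$ of the optimum with probability at least $1-1/n$. It uses*

$$\tilde O(n^{1+2\delta})\ \text{ calls to the oracle}\qquad\text{and}\qquad\tilde O(n^{3-\delta+o(1)})\ \text{ further operations.}$$

*The notation $\tilde O$ hides powers of $\log(n/\varepsilon)$ in the first problem, and of $\log(n/(r\varepsilon))$ in the second.*

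**Proof** Take $k=\lfloor n^{2\delta}\rfloor$. Then $k\le n^{1/4}$ and $k^{3/2}\le n^{0.3}$. A run makes at most $Tp=\tilde O(n^{1+2\delta})$ calls. By Lemma 6.1 and (13), it takes $\tilde O(n^{3-\delta+o(1)})$ operations.

We use one run to make a *trial* at a level $\ell$. A trial either exhibits a feasible point of value at most $\ell+2\varepsilon$, or fails. If the optimum is at most $\ell-2\varepsilon$, it fails with probability at most $1/5$. The candidate point is checked by one more call to the oracle.

*First problem.* The optimum lies in $[f(0)-1,f(0)]$. For $\ell$ in this interval, put

$$\varphi(y)=\tfrac12\big(f(y)+\max\{\|y\|-1,0\}-\ell\big).$$

Assumption 2.2 holds, and so does Assumption 2.1 if the optimum is at most $\ell-2\varepsilon$. If $\varphi(x)\le\varepsilon$, the projection of $x$ on the unit ball has value at most $\ell+2\varepsilon$.

*Second problem.* The optimum lies in $[-1,0]$. Let $q$ be the gauge of $\mathcal C$, which is $(1/r)$-Lipschitz. For $\ell\in[-1,0]$, put

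$$\varphi(y)=r\max\{q(y)-1,\ g^Ty-\ell\},$$

and run the method with accuracy $r\varepsilon$ in place of $\varepsilon$. If the optimum is at most $\ell-2\varepsilon$, then $1-\varepsilon$ times an optimal point satisfies $\varphi\le-r\varepsilon$. So Assumption 2.1 holds. If $\varphi(x)\le r\varepsilon$, then $x/(1+\varepsilon)$ is feasible and has value at most $\ell+2\varepsilon$.

It remains to provide the oracle of Assumption 2.2. Let $X\ne0$, $\hat X=X/\|X\|$ and $\zeta=\varepsilon\theta/6$. Bisection on $[r,2]$ finds a number $t$ with $t\hat X\notin\mathcal C$ and $t\hat X/(1+\zeta)\in\mathcal C$, in $\tilde O(1)$ calls. Let $a\ne0$ be the separating vector at $t\hat X$, so that $a^Tu\le t\,a^T\hat X$ on $\mathcal C$. The right side is positive, because the origin is interior. The linear function

$$q_X(u)=\frac{a^Tu}{t\,a^T\hat X}$$

satisfies $q_X\le q$ and $q_X(X)\ge(1-\zeta)q(X)$. For $X=0$ we take $q_X=0$.

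If $q(X)-1\ge\varepsilon/2$, then $q(X)\le3(q(X)-1)/\varepsilon$. In that case

$$q_X(X)-1\ge(1-\theta/2)(q(X)-1).$$

So we may take for $c_X$ whichever of $r(q_X(u)-1)$ and $r(g^Tu-\ell)$ is larger at $u=X$.

*Bisection on the level.* In both problems we keep an interval for the optimum, whose upper end is the value of a known feasible point. We repeat the trial $O(\log(n/\varepsilon))$ times at its midpoint $\ell$. After a success, the upper end becomes the value found. If all the trials fail, the lower end becomes $\ell-2\varepsilon$. An interval of length $\lambda$ is thus replaced by one of length at most $\lambda/2+2\varepsilon$.

After $O(\log(1/\varepsilon))$ levels the length is at most $5\varepsilon$. With probability at least $1-1/n$, all the lower ends are valid. Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. ■

**Remark 6.1** The $p$ query points of an iteration are all known before the first of them is submitted. The calls can therefore be made in $\tilde O(n^{1-\delta})$ parallel rounds. We have not tried to minimize this number.

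## 7 Conclusion

Goffin and Vial expected multiple cuts to pay off because the restoration step lives in a space of small dimension. We have shown that this saving can be obtained in the worst case, from an oracle that returns one cut at a time, provided function values or an inner ball are available. Convex minimization to high accuracy then takes $\tilde O(n^{1.2})$ calls and $\tilde O(n^{2.9+o(1)})$ real arithmetic operations.

The result is asymptotic. It relies on fast rectangular matrix multiplication and large constants, and we have not analyzed rounding errors.

Three questions remain open here. The first is whether subcubic work is possible with only $\tilde O(n)$ calls. The second is whether randomization is needed. The third is whether the cubic bound can be beaten for the feasibility problem with a separation oracle alone, where the averaging argument of Section 5.1 has no function to work with.
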